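# Bottlenecks in the State Graph of Canonical Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configurator can discard isomorphic structures by keeping only the trees whose sub-trees are sorted. Grandcolas, Henocque and Prcovic proved that the state graph which survives this pruning is connected. We ask how well connected it is, for their $k$-connected T-trees. These have height at most $p$ and at most $k\ge2$ children per node, hence at most $n=1+k+\dots+k^p$ nodes. The unpruned graph has edge expansion at least $n^{-O(1)}$. For $p\geq3$, pruning with the original lexicographic order leaves an expansion of at most $6k^{p-2}(3/4)^k$. We give another order whose pruned graph has expansion at least $n^{-C}$ for all $p$ and $k$, where $C$ is an absolute constant. This order keeps one tree per isomorphism class, lets every canonical tree be built by canonical leaf additions, and has a canonicity test polynomial in $n$.

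## 1 Introduction

A configurator assembles a product from components, which may have components of their own. The result is a tree, and reordering components of the same type does not change the product. Grandcolas, Henocque and Prcovic [9] remove this redundancy by sorting sub-trees according to a recursive lexicographic order. They consider the *state graph*, whose edges add one leaf, and prove that its restriction $G_c$ to the sorted, or *canonical*, trees is connected.

Reachability suffices for an exhaustive search. A search that repeatedly adds and removes components needs more, since it can be trapped when few edges join two large parts of $G_c$. Prestwich and Roli [15] found experimentally that symmetry breaking constraints can harm local search. This leads to two questions. Does canonicity create bottlenecks? If so, can another order avoid them?

We know of no earlier answer. The search procedures of [10] extend isomorph elimination in configuration, and [1] gives complete symmetry breaking predicates of linear size for automorphism groups of trees. These works concern the recognition and generation of representatives. For height 2, $G_c$ is the graph of lattice paths in a rectangle, whose random walk mixes rapidly [19]. Rapid mixing is also known for leaf moves on plane trees [4], where isomorphic copies are kept. It is known for unlabeled rooted trees under a non-uniform measure [7], where moves need not respect any order among siblings.

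We answer both questions for the $k$-connected T-trees counted in [9]. From height 3 on, the lexicographic order makes the natural random walk exponentially slow in $k$. Our main result is that another order gives inverse polynomial expansion, with an exponent independent of both height and cardinality. Except at the lowest levels, this order compares two trees by the sum of the serial numbers of their sub-trees.

The difficulty is that a sub-tree can only move between its left and right siblings. We therefore prove an expansion property for all long intervals of the order, and show that it passes from one height to the next.

Section 2 defines the graphs. Section 3 exhibits the bottleneck. Section 4 introduces the new order and proves its expansion. Section 5 gives the canonicity test and the consequences for random walks, and section 6 concludes.

## 2 T-trees, orders and state graphs

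Fix $k\ge2$. We have types $T_0,\dots,T_p$, and an object of type $T_i$ has at most $k$ components of type $T_{i+1}$. A T-tree is thus an ordered tree of height at most $p$ with at most $k$ children per node. We write $n_j=1+k+\dots+k^j$ and $n=n_p$. The undirected state graph $G$ joins two T-trees when one is obtained from the other by adding a leaf.

All constants hidden in $O(\cdot)$ are absolute. As $k\ge2$, a factor $k^{O(1)}$ absorbs them.

### 2.1 Coding canonical T-trees

We pad each list of children on the left with copies of the empty tree $\emptyset$. The one-node tree is written $\bullet$.

**Definition 1 (scheme).** Let $X_0$ be the single edge $\{\emptyset,\bullet\}$, with $\emptyset<\bullet$. Given the totally ordered graph $X_j$:

- $\Sigma_{j+1}$ is the graph of nondecreasing $k$-tuples over $X_j$. Two tuples are adjacent if they differ in one coordinate, along an edge of $X_j$.
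- $X_{j+1}$ is $\Sigma_{j+1}$ with an extra vertex $\emptyset$, joined to $\bullet=(\emptyset,\dots,\emptyset)$.

A *scheme* chooses at each height a total order on $X_{j+1}$ that begins with $\emptyset,\bullet$. Its canonical state graph is $G_c=\Sigma_p$.

A tuple represents the tree whose sub-trees are its nonempty entries. For every scheme, $G_c$ is an induced sub-graph of $G$ containing exactly one tree of each isomorphism class. The order of [9] compares lists by length and then lexicographically. On padded tuples, this is the *lexicographic scheme*.

A tree of $X_j$ occupies a subset of the $n_j$ positions of the complete tree, and an edge changes one position. The sizes $N_j=|X_j|$ satisfy
$$N_1=k+2,\qquad N_2=\binom{2k+1}{k}+1,\qquad N_{j+1}=\binom{N_j+k-1}{k}+1\ge \frac{N_j^2}{2}.$$
The number of multisets of size $k-1$ over $X_j$ is
$$\binom{N_j+k-2}{k-1}\le \frac{k\,|\Sigma_{j+1}|}{N_j}.\tag{1}$$

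**Proposition 1.** A uniform element of $\Sigma_{j+1}$, or of $X_{j+1}$, is within total variation distance $k^2/N_j$ of the sorted tuple of $k$ independent uniform elements of $X_j$.

*Proof.* All three laws agree when conditioned on a tuple with distinct entries. For independent entries, this condition fails with probability at most $\binom k2/N_j$. For the uniform laws, (1) bounds the probability of failure by $k(k-1)/N_j+1/N_{j+1}\le k^2/N_j$. ∎

### 2.2 Expansion

**Definition 2 (expansion).** Colour the vertices of a graph with two colours. For a vertex set $A$, let $V(A)$ be the size of its smaller colour class, and $E(A)$ the number of bichromatic edges inside it. The *edge expansion* $h$ is the minimum of $E/V$ for the whole graph, over all nonconstant colourings.

A *routing* from $A$ to $A'$ gives each $x\in A$ a sequence of vertices, its *route*, leading from $x$ into $A'$. It has *load* $q$ if each vertex lies on at most $q$ routes. Suppose that a set of $d$ vertices meets every route whose ends have different colours. Counting the elements of $A$ that lack the majority colour of $A'$ gives
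$$V(A)\le q\,\bigl(V(A')+d\bigr).\tag{2}$$
If the routes follow edges inside a set $J$, we may take $d\le E(J)$.

**Proposition 2.** The unpruned graph satisfies $h(G)\ge n^{-O(1)}$.

*Proof.* Let $G_j$ be the unpruned graph for height $j$. The graph $G_1$ is a path on $k+1$ vertices. In $G_{j+1}$, the trees with $k$ sub-trees induce the $k$-th Cartesian power of $G_j$, whose expansion is at least $h(G_j)/2$ [5]. Appending leaves to the root routes every tree to this power with load $k+1$. By (2), $1/h(G_{j+1})\le(k+1)(2/h(G_j)+1)$. ∎

## 3 Bottlenecks of the lexicographic order

**Theorem 1.** For the lexicographic scheme, $k\ge2$ and $p\ge3$,
$$h(G_c)\le 6\,k^{p-2}(3/4)^k.$$

*Proof.* The tree $\bullet$ has degree one in $G_c$, so $h\le1$. This settles $k\le4$, and we assume $k\ge5$.

For $x\in X_2$, let $Y(x)=1$ if the root has $k$ children, and $Y(x)=0$ otherwise. Extend $Y$ to greater heights by summing over sub-trees. Call an edge *critical* if it changes $Y$.

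Identify $X_1$ with the path $0,\dots,k+1$. The critical edges of $X_2$ join $(0,v)$ to $(1,v)$, where $v$ is a nondecreasing tuple of $k-1$ positive entries. There are $B=\binom{2k-1}{k-1}$ of them, and exactly $B-1$ trees lie strictly between the two ends of each. Write $N=N_2$. We have $3B\le N$. We also have $4B\ge N+k-1$, because $4B-(N-1)$ is the $k$-th Catalan number.

In $\Sigma_3$, a coordinate can cross a critical edge only if no other coordinate lies strictly between its ends. If $e_j$ is the number of critical edges of $X_j$, then
$$\frac{e_3}{|\Sigma_3|}=\frac{B\binom{N-B+k-1}{k-1}}{\binom{N+k-1}{k}}=\frac{kB}{N}\prod_{i=1}^{k-1}\Bigl(1-\frac{B}{N+i}\Bigr)\le k(3/4)^k .$$
An edge of $\Sigma_{j+1}$ is determined by an edge of $X_j$ and the multiset of the other entries. By (1), $e_p\le k^{p-2}(3/4)^k|\Sigma_p|$.

On $X_2$, no value of $Y$ has probability above $(k+1)/(2k+1)$. Adding independent variables cannot increase the largest probability of a value. By proposition 1, each value of $Y$ on $\Sigma_p$ therefore has probability at most
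$$\frac{k+1}{2k+1}+\sum_{j\ge2}\frac{k^2}{N_j}\le\frac{k+1}{2k+1}+\frac{2k^2}{N_2}\le\frac6{11}+\frac{50}{463}<\frac23 .$$
Hence some set $\{Y\le y\}$ contains between $1/6$ and $5/6$ of the vertices. Only critical edges leave it. ∎

## 4 Another total order over T-trees

### 4.1 The weight scheme

**Definition 3 (size and weight orders).** The *serial number* of an element of $X_j$ is the number of elements before it. The *weight* $w(x)$ of a tuple is the sum of the serial numbers of its entries. The *weight order* compares weights, and the *size order* compares numbers of nodes. Both break ties lexicographically. The *weight scheme* uses the size order up to a height $j_0(k)\ge2$, and the weight order above it.

Proposition 6 will fix $j_0(k)$, which equals 2 for all large $k$. The two orders coincide at heights 1 and 2. Comparing sizes first is familiar from tree canonization [12].

**Proposition 3.** In the weight scheme, every canonical tree can be built from $\bullet$ by adding leaves, passing only through canonical trees.

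*Proof.* We show by induction that each nonempty tree of $X_j$ has an earlier neighbour with one node less. For $\bullet$, take $\emptyset$. In any other tuple, replace the first nonempty entry by such a neighbour. The tuple stays sorted, and both its size and its weight decrease. ∎

### 4.2 Slabs of integer tuples

Let $L(k,Q)$ be the graph of nondecreasing $k$-tuples over $\{0,\dots,Q\}$, in which an edge changes one entry by one. Here $w(x)=\sum_i x_i$. A *layer* consists of all tuples of one weight, and a *slab* is a union of consecutive layers.

With $x_0=0$ and $x_{k+1}=Q$, the *gaps* of $x$ are $g_s=x_{s+1}-x_s$ for $0\le s\le k$. They satisfy
$$w(x)=\sum_s(k-s)g_s,\qquad kQ-w(x)=\sum_s s\,g_s.\tag{3}$$
Put $\alpha=1/2000$. A tuple is *central* if $\alpha kQ\le w(x)\le(1-\alpha)kQ$.

We use two published results.

- *Stanley's matchings* [17]. For $r<kQ/2$, layer $r$ of $L(k,Q)$ has an injection into layer $r+1$ along edges. By reflection, for $r>kQ/2$ it has one into layer $r-1$.
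- *Mountain climbing* [8]. Let $f,g:[0,1]\to[0,1]$ be continuous piecewise linear maps fixing 0 and 1. There are maps $\varphi,\psi$ of the same kind with $f\circ\varphi=g\circ\psi$.

**Proposition 4.** Take two equally large multisets in an integer interval, both with sum in $\{r,r+1\}$. One can be transformed into the other by unit steps in that interval, keeping the sum in $\{r,r+1\}$ and leaving their common part fixed.

*Proof.* Match the remaining points and move each towards its partner. If the sum is $r$ and steps remain, one of them goes up, because the final sum is at least $r$. If the sum is $r+1$, one of them goes down. ∎

The next proof balances exchanges so as to respect a weight constraint, an idea that Morris and Sinclair used for knapsack solutions [14]. Our paths must stay inside the slab, whereas the chains of [3] reach a given layer by moving through the whole lattice.

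**Proposition 5.** Let $k\le Q$, and let $a,b$ be integers with $\frac\alpha2kQ\le a<b\le(1-\frac\alpha2)kQ$. For every colouring, the slab $Z=\{a\le w\le b\}$ of $L=L(k,Q)$ satisfies
$$V(Z)\le Q^{O(1)}\,\frac{|L|}{|Z|}\,E(Z).$$

*Proof.* Code $x$ by the binary word of length $Q+k$ with ones at the positions $x_i+i$. Given $x,y\in L$, let $u_1,\dots,u_d$ be the positions where only $x$ has a one, and $v_1,\dots,v_d$ those where only $y$ has a one. Order both lists independently and uniformly at random. For a cyclic interval $I$ of indices, the *hybrid* $x^I$ is obtained from $x$ by moving the one at $u_i$ to $v_i$ for each $i\in I$.

For distinct $x,y\in Z$, we build a walk from $x$ to $y$ in three stages.

*Balancing.* Let $\Phi$ be continuous on $\mathbb R$, with slope $v_i-u_i$ on $[i-1,i]$, indices being read modulo $d$. The function $\Psi(t)=\Phi(t)-t(w(y)-w(x))/d$ has period $d$. Choose integers $t_0\le t_1\le t_0+d$ at which it is respectively minimal and maximal.

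Mountain climbing moves a point $s$ from $t_0$ to $t_1-d$, and a point $t$ from $t_0$ to $t_1$, while keeping $\Psi(s)=\Psi(t)$. Each point stays between its two endpoints. If $\Psi$ is constant, any such motion will do. Throughout the motion, $\Phi(t)-\Phi(s)$ lies between 0 and $w(y)-w(x)$.

Round $s,t$ to nearest integers $\bar s,\bar t$, updating one at a time, and take $I=\{\bar s+1,\dots,\bar t\}$. This gives a sequence of hybrids from $x$ to $y$, in which each step displaces a single one. Since $|v_i-u_i|<2Q$, their weights are within $2Q$ of $[a,b]$.

*Filling in.* To displace a one from $u$ to $v$ along edges, advance the ones from $u$ up to $v$ in turn. The one nearest to $v$ goes to $v$, and each of the others goes to the place just vacated. The weight varies monotonically, and every intermediate word differs from the hybrid in at most four letters.

*Correcting.* Replace each tuple $z\notin Z$ of this walk by a tuple whose weight is the nearer of $a,b$. This can be done by changing at most $m=4/\alpha$ entries of the multiset $z$. That is clear if $k\le m$. Otherwise, if $w(z)<a$, the $m$ smallest entries average at most $(1-\alpha/2)Q$, so they can be raised by any total up to $2Q$. The case $w(z)>b$ is symmetric.

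Successive tuples now differ in at most $2m+1$ entries and lie within two adjacent layers of $Z$. Join them by proposition 4.

The final walk lies in $Z$. Each of its vertices comes from a hybrid by changing at most four letters and then at most $3m+1$ entries. A given vertex can come from only $Q^{O(1)}$ words in this way.

Now draw $x,y$ independently and uniformly from $L$. Given $d$, each of the $O(k^2)$ hybrids is uniform in $L$, because its law is invariant under permutations of the positions. So the probability that $x,y\in Z$ and that their walk visits a given vertex is at most $Q^{O(1)}/|L|$.

With probability at least $V(Z)|Z|/|L|^2$, the tuples $x,y$ lie in $Z$ and have different colours. Their walk then uses a bichromatic edge. Hence $V(Z)|Z|/|L|^2\le Q^{O(1)}E(Z)/|L|$. ∎

### 4.3 Expansion of intervals

Put
$$\varepsilon=\frac{\alpha}{8k},\qquad \beta=\frac{\varepsilon^3}{10k},\qquad N_*=\frac{24k^2}{\beta}.$$

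**Definition 4 (fluidity).** An interval $J$ of $\Sigma_j$ is *long* if $|J|\ge\varepsilon|\Sigma_j|$. Let $J^\circ$ be the set of endpoints of its long subintervals. For $\rho\ge1$, the ordered graph $\Sigma_j$ is *$\rho$-fluid* if $N_j\ge N_*$ and
$$V(J^\circ)\le\rho\,E(J)$$
for every long interval $J$ and every colouring.

Since $\Sigma_j^\circ=\Sigma_j$, fluidity implies $h(\Sigma_j)\ge1/\rho$.

**Proposition 6.** For each $k\ge2$ there is a height $j_0(k)\ge2$ at which the size order makes $\Sigma_{j_0}$ $k^{O(1)}$-fluid. For all sufficiently large $k$, one can take $j_0=2$.

*Proof.* **Large $k$.** We have $\Sigma_2=L(k,Q)$ with $Q=k+1$. Let $S=\binom{2k+1}{k}$. The largest layer has $O(k^{-3/2}S)$ elements [18, 13]. An integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions, so only $o(S/k)$ tuples are non-central.

Let $J$ be long, with extreme weights $a,b$. Let $Z$ consist of the central tuples with $a<w<b$. For large $k$, we have $N_2\ge N_*$ and $|Z|\ge\varepsilon S/2$, and $Z$ has at least two layers.

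Route the non-central tuples of $J$ to central ones by Stanley's matchings. A central tuple of weight $a$ or $b$ then needs one more edge to reach $Z$. These routes stay in $J$ and have load $k^{O(1)}$. Inequality (2) and proposition 5 give $V(J^\circ)\le V(J)\le k^{O(1)}E(J)$.

**The finitely many remaining $k$.** Use the size order at every height. It suffices to find an arbitrarily large height at which all long intervals are connected, since then $V(J)\le N_jE(J)$.

As in proposition 3, a tuple can lose a node in its first nonempty entry. Symmetrically, it can gain a node in its last entry that is not the complete tree.

We claim that the trees of sizes $s$ and $s+1$ induce a connected graph. This is clear for $s=0$, which covers $X_0$. For $s\ge1$ in $X_{j+1}$, call an entry *partial* if it is neither empty nor complete. While there are at least two partial entries, grow the last one when the size is $s$, and shrink the first one when it is $s+1$. Eventually at most one partial entry remains.

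Write $s-1=qn_j+r$ with $0\le r<n_j$. The tuple reached consists of $k-q-1$ empty entries, one entry of size $r$ or $r+1$, and $q$ complete entries. Such tuples form a connected graph by induction, which proves the claim. Since every tree has a neighbour of each adjacent size, every interval meeting at least four sizes is connected.

Let $\mu_j$ be the largest proportion of $X_j$ having a single size. Every tree has a neighbour of another size, and degrees are at most $n_j$. Thus $1-\mu_j\ge1/(n_j+1)\ge k^{-j-1}$.

Iterate proposition 1. The size of a uniform element of $X_{3j}$ is within total variation distance $k^{2j+2}/N_j$ of a constant plus a sum of $k^{2j}$ independent sizes from $X_j$. The Kolmogorov–Rogozin inequality [16] says that a sum of $m$ independent copies of an integer variable with largest atom $\mu$ has largest atom $O((m(1-\mu))^{-1/2})$. Therefore
$$\mu_{3j}\le O(k^{-(j-1)/2})+k^{2j+2}/N_j .$$
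This tends to zero, as $N_j\ge2^{2^{j-1}}$. Once $\mu_{3j}\le\varepsilon/8$, every long interval of $\Sigma_{3j}$ meets at least four sizes. ∎

The inductive step borrows two devices. One is to carry empty space to the place where a move needs it, as for constrained lattice gases [2]. The other is to cut a convex region into cubes [6].

**Proposition 7.** If $\Sigma_j$ is $\rho$-fluid, then $\Sigma_{j+1}$ with the weight order is $k^{O(1)}\rho$-fluid.

*Proof.* Identify $X_j$ with its serial numbers $0,\dots,Q$, where $N=N_j=Q+1$. Then $\Sigma_{j+1}$ has the same vertices as $L(k,Q)$, though different edges. Put $S=|\Sigma_{j+1}|$ and $\ell=\lceil\varepsilon N\rceil$. We have $N_{j+1}\ge N\ge N_*$ and
$$(k+2)\ell\le\alpha Q/2.\tag{4}$$

Proposition 1 gives three estimates.

**(a)** Any $m$ layers contain at most $(m+k^2)S/N$ tuples.

**(b)** Any $\ell+2$ layers, together with one more layer, contain at most $(\varepsilon-\varepsilon^2/5)S$ tuples. Indeed, the $m$ most likely values of the sum of two independent uniform entries have total probability $m/N-\lfloor m^2/4\rfloor/N^2$, for $m\le N$. Adding further independent entries cannot increase this. The proportion in question is thus at most $\varepsilon-\varepsilon^2/4+(k^2+4)/N$, and the last term is at most $\varepsilon^2/20$.

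**(c)** Fewer than $\varepsilon S$ tuples have weight at most $2\alpha kQ$. For independent entries the probability is at most $\binom{\lfloor2\alpha kQ\rfloor+k}{k}N^{-k}\le(6\alpha)^k<\varepsilon/2$, and $k^2/N<\varepsilon/2$. By reflection, the same holds for weight at least $(1-2\alpha)kQ$.

Fix a colouring and a long interval $J$ with extreme weights $a,b$. It contains every tuple with $a<w<b$. By (b), the extreme weights of any long interval differ by at least $\ell+2$. By (c), $b>2\alpha kQ$ and $a<(1-2\alpha)kQ$. Define
$$F=\{x: a<w(x)<b-\ell\},\qquad Z=\{x\in F: x\text{ is central}\}.$$
By (b), $|F|\ge\varepsilon^2S/5$.

We also note a consequence of (4).

**(d)** If $w(x)\le(1-\alpha)kQ$, one of $g_1,\dots,g_k$ exceeds $\ell$, since otherwise $x_1\ge Q-k\ell$. Some coordinate can then be raised by $\ell+1$. Likewise, if $w(x)\ge\alpha kQ$, some coordinate can be lowered by $\ell+1$.

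**Step 1: jumps.** A *jump* is a pair of tuples of $J$ that differ in exactly one coordinate, by at least $\ell$. We mark at most $4\rho E(J)$ tuples so that every bichromatic jump has a marked end.

For an interval $I$ of $X_j$, let $I^*$ consist of those $u\in I$ with $u+\ell\in I$ or $u-\ell\in I$. If $I^*$ is nonempty, then $I'=I\setminus\{\emptyset\}$ is long and $I^*\subseteq I'^\circ\cup\{\emptyset\}$. Route $\emptyset$, if present, to its neighbour $\bullet\in I'^\circ$. Fluidity and (2) give $V(I^*)\le4\rho E(I)$.

Fix all coordinates but one. Weight increases with the free coordinate, so the values giving tuples of $J$ form an interval $I$. Mark the tuples in the smaller colour class of $I^*$. Different such lines share no edge, so summing over them gives the required bound.

The routings of steps 2 and 3 consist of jumps. For them, (2) applies with $d\le4\rho E(J)$.

**Step 2: from $J^\circ$ to $F$.** Let $x\in J^\circ\setminus F$.

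- If $x$ is the lower endpoint of a long subinterval, then $w(x)\le b-\ell-2$, so $w(x)=a$. Using (d), raise a coordinate by $\ell+1$ and then lower it by $\ell$.
- If $x$ is the upper endpoint of a long subinterval, then $w(x)\ge a+\ell+2$, so $w(x)\ge b-\ell>\alpha kQ$. Using (d), lower a coordinate by $\ell+1$.

These routes stay in $J$, end in $F$, and have load $O(k)$.

**Step 3: from $F$ to $Z$.** For $x\in F$, put $q=\sum_s\lfloor g_s/\ell\rfloor$. Let $\xi\in L(k,q)$ be the tuple with gaps $\lfloor g_s/\ell\rfloor$. By (4), $Q/2\le q\ell\le Q$. If the remainders of the gaps modulo $\ell$ are kept fixed, an edge of $L(k,q)$ changes one coordinate of $x$ by $\ell$.

While $w(x)<\alpha kQ$, we have $w(\xi)\le w(x)/\ell<kq/2$, and we follow Stanley's matching upwards. The route stops at a weight below $\alpha kQ+\ell<b-\ell$, hence in $Z$. Tuples of weight above $(1-\alpha)kQ$ descend symmetrically.

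A route through a given tuple is determined by its initial value of $w(\xi)$. The load is therefore at most $kq+1\le2k/\varepsilon$. In particular, $|Z|\ge\beta S$. Steps 2 and 3 give
$$V(J^\circ)\le k^{O(1)}\bigl(V(Z)+\rho E(J)\bigr).\tag{5}$$

**Step 4: short moves in $Z$.** Fix $1\le i\le k$ and $1\le t\le\ell$, and let $\mathbf e_i$ be the $i$-th unit vector. We show that the number of bichromatic pairs $x$, $y=x+t\mathbf e_i$ in $Z$ is at most some
$$D=k^{O(1)}\rho E(J)$$
that does not depend on $i$ or $t$.

For each site $s\in\{0,\dots,k\}$, regard $\lfloor\min(g_s(x),g_s(y))/\ell\rfloor$ pieces of length $\ell$ of that gap as *tokens*. In $x$, the tokens cover all but $(k+2)\ell\le\alpha Q/2$ of the total gap length. Their number is between $2/\alpha$ and $Q/\ell$. By (3) and centrality, the averages of $s$ and of $k-s$ over the tokens are both at least $\alpha k/2$.

Select the $2/\alpha$ leftmost and the $2/\alpha$ rightmost tokens. Together these are $m\le4/\alpha$ tokens, whose sites satisfy $k\le\sum s\le(m-1)k$. They can therefore be rearranged, with the same sum, so that one is on site $i$. By proposition 4, this can be done by unit steps while the sum stays at its initial value or one below it.

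Apply these token moves to both $x$ and $y$. Each changes one coordinate by $\ell$, and each weight is always its initial value or that value plus $\ell$. As $x,y\in F$, all these moves are jumps. We reach $x'$ and $y'=x'+t\mathbf e_i$, with $g_i(y')\ge\ell$. The tuple $y'+\ell\mathbf e_i$ lies in $J$ and is one jump away from each of them.

We have joined $x$ to $y$ by jumps, so a bichromatic pair meets a marked tuple on the way. Only $O(1)$ tokens have moved. Hence the difference between $x$ and a visited tuple takes only $k^{O(1)}$ possible values, and each marked tuple accounts for $k^{O(1)}$ pairs.

**Step 5: cubes.** Write $Z=\{a'\le w\le b'\}$ with $a',b'$ integers. By (a) and step 3, $b'-a'\ge\beta N/2$. Put
$$\delta=\Bigl\lfloor\frac{\beta N}{12k^2}\Bigr\rfloor,\qquad R=\Bigl\lfloor\frac N\delta\Bigr\rfloor.$$
Then $b'-a'\ge6k^2\delta$, $\;2k^2\delta\le\ell$, and $4k/\alpha\le R\le k^{O(1)}$.

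For integers $0\le c_1<\dots<c_k<R$, the *cube* of $c$ is $\delta c+\{0,\dots,\delta-1\}^k$. Let $H$ be the union of the cubes contained in $Z$. We route $Z$ to $H$ by short moves.

1. If $w(x)$ is at distance less than $2k^2\delta$ from $a'$ or $b'$, use (d) to move one coordinate by $2k^2\delta$, taking the weight away from that end. The weight is now at least $2k^2\delta$ from both ends.
2. Choose a gap $g_s>\ell$. Raise $x_s,\dots,x_1$, in this order, by $s\delta,\dots,\delta$. Then lower $x_{s+1},\dots,x_k$, in this order, by $(k-s)\delta,\dots,\delta$.

During the second operation the weight moves by at most $k^2\delta$. Afterwards every gap is at least $\delta$, so the tuple lies in a cube, and that cube is contained in $Z$.

The routes stay in $Z$ and use at most $k+1$ move lengths. Each is determined by its start and one of $3(k+1)$ choices, so the load is $k^{O(1)}$. By step 4 and (2),
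$$V(Z)\le k^{O(1)}\bigl(V(H)+D\bigr),\qquad |H|\ge k^{-O(1)}S.\tag{6}$$

The cubes of $H$ are those with $a'\le\delta\sum_i c_i\le b'-k(\delta-1)$. Subtracting $i-1$ from $c_i$ identifies them with a slab $Z'$ of $L(k,R-k)$. This slab has at least two layers, and its density is at least $|H|/S$. Since $Z$ is central and $R\ge4k/\alpha$, it satisfies the hypotheses of proposition 5.

Each offset $r\in\{0,\dots,\delta-1\}^k$ colours $Z'$ through $c\mapsto\delta c+r$. By step 4, these colourings have at most $kD$ bichromatic edges in total. Proposition 5 gives $\sum_rV_r(Z')\le k^{O(1)}D$.

Finally, draw $\delta c+r$ and $\delta c'+r'$ independently and uniformly from $H$. Their colours differ with probability at least $V(H)/|H|$. Pass from the first to the second by replacing $c$ with $c'$, and then replacing the coordinates of $r$ one at a time.

The first replacement changes the colour with probability at most $2\sum_rV_r(Z')/|H|$. In each later replacement, a given ordered pair of tuples occurs with probability at most $1/(\delta|H|)$. Summing step 4 over $0<t<\delta$, the colour changes with probability at most $2D/|H|$.

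Thus $V(H)\le k^{O(1)}D$. With (5) and (6), this gives $V(J^\circ)\le k^{O(1)}\rho E(J)$. ∎

**Theorem 2.** There is an absolute constant $C$ such that, for all $k\ge2$ and $p\ge1$, the weight scheme on $k$-connected T-trees satisfies
$$h(G_c)\ge k^{-Cp}\ge n^{-C}.$$

*Proof.* For $p\ge j_0(k)$, apply proposition 6, then proposition 7 at each further height. For $p=1$, the graph is a path on $k+1$ vertices. Only finitely many other pairs $(k,p)$ remain, and their graphs are connected by proposition 3. ∎

## 5 Algorithms

### 5.1 Complexity

**Proposition 8.** In the weight scheme, canonicity can be tested, and the canonical form computed, in time polynomial in $n$.

*Proof.* Work from the leaves upwards. At each node, check or sort the serial numbers of the children, then compute the serial number of the node. These numbers have at most $n$ bits. The finitely many cases where the size order is used above height 2 are handled by tables.

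For the weight order, the number of nondecreasing $m$-tuples over $\{0,\dots,u\}$ with sum $s$ is the Gaussian coefficient
$$c(m,u,s)=[z^s]\prod_{i=1}^m\frac{1-z^{u+i}}{1-z^i}.$$
Put $Q=N_j-1$, $m_i=k-i+1$ and $w_i=x_i+\dots+x_k$. The serial number of $x\in\Sigma_{j+1}$ is
$$1+\sum_{s<w_1}c(k,Q,s)+\sum_{i=1}^k\Bigl(c(m_i,Q-x_{i-1},w_i-m_ix_{i-1})-c(m_i,Q-x_i,w_i-m_ix_i)\Bigr).$$
The first sum counts lighter tuples. It is a single coefficient of the same product divided by $1-z$. The $i$-th term of the second sum counts tuples of equal weight that agree with $x$ before position $i$ and are smaller there.

Each numerator has $O(k^3)$ monomials. The coefficients of the inverse denominator satisfy a linear recurrence of order $O(k^2)$, which we evaluate by repeated squaring of its companion matrix. The eigenvalues are roots of unity, so the entries of the $s$-th power have $k^{O(1)}\log(s+2)$ bits. Since $s\le k2^n$, the computation is polynomial in $n$. ∎

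### 5.2 Applications

Consider the simplest local search. At each step it picks one of the $n$ positions uniformly. With probability $1/2$ it toggles that position, provided the result is a vertex of $G_c$. Its stationary law is uniform over isomorphism classes.

**Corollary 1.** For $k\ge2$ and $p\ge3$, this walk has mixing time at least $\frac{k^2}{12}(4/3)^k$ under the lexicographic scheme. Under the weight scheme, its mixing time is $n^{O(1)}$ for all $k\ge2$ and $p\ge1$.

*Proof.* The walk is lazy and reversible, with at most $2^n$ states and conductance $h/(2n)$. The standard conductance bounds [11] give $n/(2h)\le t_{\rm mix}\le O(n^3/h^2)$. Apply theorems 1 and 2. ∎

By proposition 3, the weight scheme also preserves the completeness of the constructive search of [9].

## 6 Conclusion

Two orders may remove exactly the same amount of redundancy and leave very different search spaces. For $k$-connected T-trees of any fixed height at least 3, the lexicographic order creates a bottleneck exponential in $k$. The weight scheme has inverse polynomial expansion at every height, as the unpruned graph does.

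The exponent given by our proof is very large. The canonicity test is polynomial in the size of the complete tree, which may be much larger than the tree being tested. The expansion bound concerns the structural sub-problem alone, and further constraints may create bottlenecks of their own.

Three questions remain open. We do not know whether the lexicographic scheme has inverse polynomial expansion when $k$ is fixed and $p$ grows, nor whether the size order alone suffices for theorem 2. We also do not know whether that theorem extends to structural problems with unequal cardinalities and several component types per object.
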